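# The limited power of adaptive sampling when learning many linear statistics of bounded labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pool of items carries unknown bounded labels. A learner may query $n$ of them and must estimate a family of linear statistics of the whole label vector. Agnostic active least squares and the simultaneous evaluation of a class of predictors are of this form. For unbounded labels, adaptive queries are known to reduce the worst-case error by a power of $n$ in some problems. We prove that this never happens for bounded labels. For any family of statistics, possibly infinite, a linear estimator based on at most $3n$ nonadaptive queries attains the uniform error of the best adaptive procedure up to a factor of order $\log^2 n$. This factor depends neither on the family nor on the size of the pool, and it cannot be replaced by a constant. Under squared Euclidean loss, the factor is at most $10$ and no additional queries are needed. As an application, we bound the minimax excess risk of active regression from both sides, for every design, in terms of its leverages.

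## 1 Introduction

**Context.** When labels are expensive, it is natural to let the labels already seen determine which ones to request next. This is done in *active regression* (Sabato and Munos, 2014), in *active model evaluation* (Sawade et al., 2010; Kossen et al., 2021) and in sequential experiments. The simpler alternative is to draw the whole sample in advance and return weighted sums of the observed labels. The labels can then be collected in parallel, and the same sample and weights serve any number of response variables. We ask how much accuracy this simplicity can cost.

**Framework.** The labels form an arbitrary vector $y\in[-1,1]^N$. The learner knows a family $\mathscr F\subset\mathbb R^N$ and wants to estimate $\langle f,y\rangle$ for all $f\in\mathscr F$. The only randomness is the learner's own. Performance is measured by the expected error at the worst label vector.

**The adaption problem.** For deterministic algorithms and convex symmetric sets of inputs, adaptivity reduces the error of a linear problem by at most a factor of two (Gal and Micchelli, 1980). Novak (1996) asked whether something similar holds for randomized algorithms; see also Novak and Woźniakowski (2008, Open Problem 20). Heinrich (2024a) showed that it fails in general. If the labels are constrained only through their fourth moment, adaptivity can gain a factor $n^{1/8}$, up to logarithms. Polynomial gains also occur for a single mean under mixed-norm constraints (Heinrich, 2024b).

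In those examples, the learner locates a small part of the pool where the labels are very large. They leave open the case of bounded labels, the standard one in learning theory. There too, a hard label vector may be concentrated on a small unknown part of the pool, so lower bounds for a fixed sampling distribution do not carry over to adaptive learners. To our knowledge, no general bound excluding a polynomial gain was available.

**Bounds valid for every family of statistics.** Write $R^{\rm ad}(n)$ for the minimax risk of arbitrary adaptive procedures with $n$ queries, and $R^{\rm lin}(n)$ for that of nonadaptive linear ones. For the expected uniform error and the mean squared Euclidean error, respectively, we prove
$$
R_\infty^{\rm lin}(3n)\le C\log^2(en)\,R_\infty^{\rm ad}(n),
\qquad
R_2^{\rm lin}(n)\le 10\,R_2^{\rm ad}(n),
$$
where $C$ is universal. Three features deserve mention. First, the comparisons hold problem by problem, with no entropy or Vapnik–Chervonenkis condition. Second, they do not involve $N$. Third, the two losses behave differently: for the uniform error, no constant factor suffices.

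**Application to active regression.** The excess risk of a linear predictor is a squared Euclidean distance to a linear function of the labels. Our second bound therefore applies to every design matrix. It also shows that, for $n$ at least the dimension, the minimax excess risk is governed by a trimmed mean of the square roots of the leverages.

**Paper outline.** Section 2 defines the strategies and their risks. Section 3 states the results and Section 4 explains the arguments. Section 5 treats applications and related work. Complete proofs are in the appendices.

## 2 Estimating linear statistics from queried labels

**Strategies.** A *strategy* draws a random seed $\omega$ and then queries distinct items one at a time. The next item, the decision to stop and the output are measurable functions of the seed and the labels seen so far. We write $A$ for the set of queried items. The *transcript* $T$ consists of the seed, the queries and the answers.

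Two facts are used repeatedly. The event $\{j\in A\}$ does not depend on $y_j$. If the labels are drawn independently, then given $T$ the unqueried labels keep their original joint distribution.

A strategy is *linear* if the seed alone determines $A$ and, for each seed, the output is a linear function of $(y_j)_{j\in A}$.

**Two risks.** Let $\mathscr Y$ be the set of possible label vectors. The *uniform risk* of a strategy with output $(\hat a_f)_{f\in\mathscr F}$ is
$$
\sup_{y\in\mathscr Y}\ \mathbb E\sup_{f\in\mathscr F}|\hat a_f-\langle f,y\rangle|.
$$
Given a $d\times N$ matrix $B$, the *squared risk* of a strategy with output $\hat a\in\mathbb R^d$ is $\sup_{y\in\mathscr Y}\mathbb E|\hat a-By|_2^2$.

For an integer $n\ge1$, let $R_\infty^{\rm ad}(n)$ and $R_2^{\rm ad}(n)$ be the infima of these risks over all strategies with $\mathbb E|A|\le n$ for every $y$. Let $R_\infty^{\rm lin}(n)$ and $R_2^{\rm lin}(n)$ be the infima over linear strategies that never query more than $n$ items.

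**Risk of a reweighted sample.** Query each item $j$ independently with probability $p_j$. Let $H$ be a $d\times N$ matrix whose column $H_j$ vanishes when $p_j=0$. The estimate $\sum_{j\in A}H_jy_j/p_j$ has mean $Hy$. Its mean squared error is $\Phi(p,H,yy^\top)$, where
$$
\Phi(p,H,V)=\operatorname{tr}\{(B-H)V(B-H)^\top\}+\sum_{j:p_j>0}\frac{1-p_j}{p_j}V_{jj}|H_j|_2^2. \tag{1}
$$

## 3 Comparison of adaptive and linear strategies

### 3.1 Notation

Put $\|y\|=\sup_{f\in\mathscr F}|\langle f,y\rangle|$. The $\ell_r$ norm is $|\cdot|_r$ and the Frobenius norm is $|\cdot|_F$. Products of label vectors are taken coordinatewise. For a probability vector $\pi$, write $\pi(\theta^2)=\sum_j\pi_j\theta_j^2$. The symbols $\mathrm{KL}$ and $I$ denote relative entropy and mutual information, with natural logarithms.

### 3.2 Conditions

The first condition concerns the uniform risk.

**Condition 1.** *We have $\mathscr Y=[-1,1]^N$. The family $\mathscr F$ is nonempty, bounded and at most countable.*

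Countability serves only to make the suprema measurable. For the squared risk, we allow more general labels and sampling constraints.

**Condition 2.** *We have $\mathscr Y=\{y:(y_1^2,\dots,y_N^2)\in\mathscr Q\}$ for a nonempty compact convex set $\mathscr Q\subset[0,\infty)^N$. A nonempty convex set $\mathscr P\subset[0,1]^N$ is given. A strategy is called feasible if its vector of query probabilities lies in $\mathscr P$ for every $y\in\mathscr Y$.*

This covers the cube and all $\ell_r$ balls with $r\ge2$, as well as any collection of linear constraints on expected costs.

### 3.3 Main results

**Theorem 1 (Uniform error).** *There is a universal constant $C$ such that, under Condition 1 and for every $n\ge1$,*
$$
R_\infty^{\rm lin}(3n)\le C\log^2(en)\,R_\infty^{\rm ad}(n).
$$
*This remains true if the adaptive strategies are assessed only on $\{-1,1\}^N$.*

Every seminorm on $\mathbb R^N$ has the form $\|\cdot\|$ for some $\mathscr F$. Replacing an estimate by the nearest array of the form $(\langle f,\hat y\rangle)_f$ at most doubles its error. Theorem 1 thus bounds the gain from adaptivity for every linear map from the cube into any normed space. By Heinrich's example, boundedness cannot be weakened to a fourth-moment condition.

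For the next result, let $\mathscr V$ be the set of positive semidefinite matrices with diagonal in $\mathscr Q$, and put
$$
\Psi=\sup_{V\in\mathscr V}\ \inf_{p\in\mathscr P,\,H}\Phi(p,H,V).
$$

**Theorem 2 (Squared error).** *Suppose Condition 2 holds and let $\delta>0$.*

*(a) Every feasible strategy has squared risk at least $\Psi/5$.*

*(b) Some feasible linear strategy has squared risk at most $\Psi+\delta$.*

*(c) If $\mathscr P$ is the independent set polytope of a matroid, some linear strategy always queries an independent set and has squared risk at most $2\Psi+\delta$.*

*In particular, $R_2^{\rm lin}(n)\le10\,R_2^{\rm ad}(n)$.*

**Theorem 3 (No constant for the uniform error).** *For every integer $m\ge1$, there are $N$, $n$ and a finite family $\mathscr F$ such that, with $\mathscr Y=[-1,1]^N$,*
$$
R_\infty^{\rm ad}(n)\le3\qquad\text{and}\qquad R_\infty^{\rm lin}(3n)\ge\sqrt m/30.
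$$

We do not determine the optimal factor in Theorem 1 or the optimal constant in Theorem 2. We also leave open whether nonadaptive *nonlinear* strategies attain the adaptive uniform risk up to constants.

## 4 Sketch of the proofs

For Theorem 1, take $\mathscr F$ finite. Fix a strategy that, on every sign vector, makes at most $n$ queries in expectation and has expected uniform error at most $R>0$. We first set aside a few items that will always be queried.

**Lemma 1 (Heavy items).** *There is a set $D$ of at most $2n$ items with the following properties. Let $J$ be its complement and let $\mathscr C$ be the set of $\theta\in[-1,1]^N$ that vanish on $D$. For $\theta\in\mathscr C$, let $Q_\theta$ be the law of the transcript when the labels in $D$ equal $1$ and the others are independent signs with means $\theta_j$.*

*(a) A single function of the transcript estimates $(\langle f,\theta\rangle)_f$ with expected uniform error at most $5R$ under every $Q_\theta$.*

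*(b) If $J\neq\emptyset$, there is a positive probability vector $\pi^*$ on $J$ such that every $\theta\in\mathbb R^N$ vanishing on $D$ satisfies*
$$
\|\theta\|\le50R\max\Big\{|\theta|_\infty,\sqrt{n\pi^*(\theta^2)}\Big\}.
$$

The central step turns the adaptive strategy into a compression scheme. Set
$$
L=60\log(en),\qquad \tau=30LR,\qquad \alpha=11/L^2.
$$

**Proposition 1 (Compression).** *Every random vector $\theta\in\mathscr C$ can be coupled with a random vector $\tilde\theta\in\mathscr C$ so that*
$$
\mathbb E\|\theta-\tilde\theta\|\le\tau,
\qquad
I(\theta;\tilde\theta)\le\alpha n\max_j\mathbb E\theta_j^2 .
$$

Running the strategy directly on $\theta$ would not give this bound, since it could find the support of $\theta$ and concentrate its queries there. We instead superpose $\theta$ with many independent copies. After rescaling by a logarithmic factor, their signed sum essentially fits in the cube. By symmetry, each copy receives an equal share of the information.

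The linear strategy queries $D$ and an independent sample $X_1,\dots,X_n$ from a positive probability vector $\pi$ on $J$. With independent uniform signs $\varepsilon_i$ and the standard basis $(e_j)$, its symmetrized sampling noise is
$$
Z=\frac1n\sum_{i=1}^n\varepsilon_i\,e_{X_i}/\pi_{X_i}.
$$

**Lemma 2 (Sampling noise).** *(a) There are a linear strategy based on these queries and a random vector $\theta\in\mathscr C$, coupled with $Z$, such that $\mathbb E[Z\mid\theta]=\theta$ and the uniform risk is at most $8\,\mathbb E\|\theta\|$.*

*(b) If $U$ is a random vector with $\mathbb E[Z\mid U]\in\mathscr C$, then $\mathbb E\,\pi(\mathbb E[Z\mid U]^2)\le4I(Z;U)/n$.*

A separation argument chooses $\pi$ so that the maximum over $j$ in Proposition 1 can be traded for an average. We then repeatedly compress the vector of Lemma 2(a) and take conditional expectations. Each round costs $O(\tau)$ in seminorm and divides the bound on the second moment by four. After $O(\log n)$ rounds, Lemma 1(b) controls what remains.

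For Theorem 2, the labels are random signs whose means are sines of a Gaussian vector. A van Trees argument, corrected for the unqueried labels, gives a lower bound that involves the strategy only through its average query probabilities. Part (c) uses the following sampling lemma.

**Lemma 3 (Sampling a basis).** *For every $p$ in the base polytope of a matroid, there is a random basis $A$ with inclusion probabilities $p$ such that, for all $a\in\mathbb R^N$,*
$$
\operatorname{var}\Big(\sum_{j\in A}a_j\Big)\le2\sum_jp_j(1-p_j)a_j^2.
$$

Several ingredients have precedents. Hiding one input among independent copies is the direct-sum device of Bar-Yossef et al. (2004). Lemma 2(b) is an information bound of the kind used by Russo and Zou (2016). The splitting in the proof of Lemma 2(a) has the form familiar from the theory of Bernoulli processes (Bednorz and Latała, 2014). Passing from a positive semidefinite matrix to bounded functions of Gaussians is standard in Grothendieck-type inequalities (Rietz, 1974). For the van Trees inequality, see Gill and Levit (1995).

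## 5 Active regression and model evaluation

### 5.1 Three sampling problems

**Evaluating many classifiers.** For binary labels, the error rate of a classifier $c\in\{-1,1\}^N$ on the pool is $1/2-\langle c,y\rangle/(2N)$. By Theorem 1, a nonadaptive sample and fixed weights estimate all error rates in any class at the adaptive minimax level, up to the stated factors.

**Randomized experiments.** Let the items be pairs formed by a unit and a treatment, and let the labels be bounded potential outcomes. Observing one outcome per unit is a matroid constraint. By Theorem 2, sequential assignment reduces the minimax squared risk of any vector of linear contrasts by at most a factor $10$.

**Least squares.** Let item $j$ have features $\phi_j\in\mathbb R^d$, and suppose $G=N^{-1}\sum_j\phi_j\phi_j^\top$ is invertible. The excess mean squared prediction error of $\beta\in\mathbb R^d$ on the pool is $|G^{1/2}\beta-By|_2^2$, where $B_j=G^{-1/2}\phi_j/N$. No model is assumed for the labels.

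**Related results.** Chen, Valiant and Valiant (2020) study the worst-case squared error under a prescribed nonadaptive design. They optimize over linear estimators by the semidefinite relaxation that also underlies $\Psi$. In Gaussian noise, linear estimators are nearly minimax over quadratically convex sets (Donoho, Liu and MacGibbon, 1990) and, up to logarithms, for certain structured norms (Juditsky and Nemirovski, 2018). Hu, Peale and Reingold (2022) relate the passive version of the uniform problem to metric entropy. Sharp minimax results for particular scalar targets with bounded outcomes are given by Aronow and Lopatto (2026), Hull (2026) and Sudijono et al. (2026). For active least squares, Chen and Price (2019) obtain the rate $d/n$, which is optimal over all designs. The next result concerns each individual design.

### 5.2 Excess risk bounds

Let $q_j=\phi_j^\top G^{-1}\phi_j$ be the leverage of item $j$. Order the items so that $q_1\ge\dots\ge q_N$, and put $\ell_k=N^{-1}\sum_{j>k}\sqrt{q_j}$.

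**Corollary 1 (Active least squares).** *For labels in $[-1,1]^N$ and all integers $0\le k<n$,*
$$
\frac{\ell_{2n}^2}{10(d+2n)}\le R_2^{\rm ad}(n)\le R_2^{\rm lin}(n)\le\frac{2\ell_k^2}{n-k}.
$$

Jensen's inequality gives $\ell_0^2\le d$, and $\ell_k^2$ can be much smaller. Sampling proportionally to $\sqrt{q_j}$ is known from asymptotic variance calculations (Ma et al., 2022). The lower bound above holds at every sample size and for every adaptive procedure.

## Appendix A. Auxiliary lemmas

We use three standard facts.

First, suppose some function of $U$ estimates $(\langle f,\theta\rangle)_f$ with expected uniform error $r$. Jensen's inequality and the triangle inequality give
$$
\mathbb E\|\theta-\mathbb E[\theta\mid U]\|\le2r. \tag{2}
$$

Second, for independent uniform signs $\varepsilon$ and any seminorm, $\mathbb E\|a\varepsilon\|\le\mathbb E\|b\varepsilon\|$ whenever $|a_j|\le|b_j|$ for all $j$. This is the contraction principle.

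Third, the relative entropy between signs with means $a$ and $b$ is at most their $\chi^2$ divergence, $(a-b)^2/(1-b^2)$. For $\theta,\theta'\in\frac12\mathscr C$, the chain rule along the queries therefore gives
$$
\mathrm{KL}(Q_\theta\|Q_{\theta'})\le\frac43\,\mathbb E_{Q_\theta}\sum_{j\in A}(\theta_j-\theta_j')^2. \tag{3}
$$

**Proof of Lemma 1.** Run the strategy on uniform signs $\varepsilon$. Let $p_j=\mathbb P(j\in A)$ and $D=\{j:p_j>1/2\}$, so that $|D|\le2n$.

Given $T$, the vector $\varepsilon1_{A^c}$ is symmetric. Hence the expected error of any estimate is at least $\mathbb E\|\varepsilon1_{A^c}\|$. This equals $\mathbb E\|\varepsilon'1_{A^c}\|$ for an independent copy $\varepsilon'$. By Jensen's inequality and contraction,
$$
R\ge\mathbb E\|\varepsilon'(1-p)\|\ge\tfrac12\,\mathbb E\|\varepsilon1_J\|.
$$
Let $Y,Y'$ be independent copies of the label vector that defines $Q_\theta$. Symmetrization and contraction give
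$$
\mathbb E\|Y-1_D-\theta\|\le\mathbb E\|\varepsilon(Y-Y')\|\le4R.
$$
Subtracting $\langle f,1_D\rangle$ from the output proves (a).

For (b), choose a positive probability vector on $J$ with $\pi_j^*\ge Q_0(j\in A)/(2n)$. Suppose $|\theta|_\infty\le1/2$ and $n\pi^*(\theta^2)\le1/4$. By (3), $\mathrm{KL}(Q_0\|Q_\theta)\le2/3$, so Pinsker's inequality bounds the total variation distance by $0.6$. The errors of any estimate with respect to $0$ and $\theta$ sum to at least $\|\theta\|$. Integrating against $\min(Q_0,Q_\theta)$ gives $0.4\|\theta\|\le10R$. The claim follows by homogeneity. ∎

**Proof of Lemma 2.** *(a)* Given vectors $h_f\in\mathbb R^J$, use the estimates
$$
\hat a_f=\sum_{j\in D}f_jy_j+\frac1n\sum_{i=1}^n\frac{(h_f)_{X_i}\,y_{X_i}}{\pi_{X_i}}.
$$
Separate the bias from the fluctuation, and apply symmetrization and contraction to the latter. For the best choice of $(h_f)$, the risk is at most $2\Gamma$, where
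$$
\Gamma=\min_{(h_f)}\Big\{\max_f|f_J-h_f|_1+\mathbb E\max_f|\langle h_f,Z\rangle|\Big\}.
$$
This is the infimal convolution of two norms on a finite-dimensional space. Its dual ball is the intersection of their dual balls. Thus $\Gamma=\sum_f\langle f,w_f\rangle$ for vectors $w_f\in\mathbb R^J$ and real functions $\psi_f$ satisfying
$$
\sum_f|w_f|_\infty\le1,\qquad w_f=\mathbb E[\psi_f(Z)Z],\qquad\sum_f|\psi_f|\le1.
$$
Since $Z$ is symmetric, we may replace each $\psi_f$ by its odd part. Then $w_f=2\,\mathbb E[\psi_f(Z)_+Z]$.

Define a random index $F\in\mathscr F\cup\{*\}$ by
$$
\mathbb P(F=f\mid Z)=\tfrac12\psi_f(Z)_++\tfrac14|w_f|_\infty,
$$
with the remaining mass, at least $1/4$, assigned to $*$. We have
$$
\mathbb E[Z1_{F=f}]=\tfrac14w_f,\qquad \mathbb E[Z1_{F=*}]=-\tfrac14\sum_fw_f.
$$
The supremum norm of each of these vectors is at most the probability of the corresponding event. Hence $\theta=\mathbb E[Z\mid F]$ lies in $\mathscr C$. It satisfies $\mathbb E[Z\mid\theta]=\theta$, and
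$$
\Gamma=4\sum_f\mathbb E[1_{F=f}\langle f,\theta\rangle]\le4\,\mathbb E\|\theta\|.
$$

*(b)* For $u\in\mathscr C$, put
$$
\varphi_u(Z)=\frac n2\sum_j\pi_ju_jZ_j=\frac12\sum_i\varepsilon_iu_{X_i}.
$$
Since $\cosh x\le1+x^2$ on $[-1,1]$, we have $\log\mathbb Ee^{\varphi_u(Z)}\le n\pi(u^2)/4$. Apply the inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_P\varphi-\log\mathbb E_Qe^\varphi$ conditionally on $U$, with $u=\mathbb E[Z\mid U]$. This gives
$$
\mathrm{KL}(P_{Z\mid U}\|P_Z)\ge\tfrac n2\pi(u^2)-\tfrac n4\pi(u^2).
$$
Taking expectations proves (b). ∎

**Proof of Lemma 3.** By compactness, it suffices to treat $p$ in the relative interior of the base polytope. The means of a finite exponential family fill the relative interior of the convex hull of its support. So some law on bases of the form $\mathbb P(A)\propto\prod_{j\in A}\lambda_j$, with $\lambda_j>0$, has marginals $p$. Let $\Sigma$ be the covariance matrix of $1_A$.

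We use the theorem of Anari, Oveis Gharan and Vinzant (2021) that the basis generating polynomial of any matroid is log-concave on the positive orthant. The Hessian of $\log\mathbb E\prod_{j\in A}z_j$ at $z=(1,\dots,1)$ is $\Sigma-\operatorname{diag}(p)$. Therefore $\Sigma\preceq\operatorname{diag}(p)$.

As in that paper, we also pass to the dual matroid. The complement of $A$ is a random basis of the same form and has the same covariance matrix, so $\Sigma\preceq\operatorname{diag}(1-p)$. Splitting $a=(1-p)a+pa$ gives
$$
a^\top\Sigma a\le2\sum_j\{p_j(1-p_j)^2+(1-p_j)p_j^2\}a_j^2=2\sum_jp_j(1-p_j)a_j^2.\qquad∎
$$

## Appendix B. Proof of Proposition 1

Let $s^2=\max_j\mathbb E\theta_j^2$. The case $s=0$ is trivial. Otherwise set $K=\lfloor L/(4s^2)\rfloor$, so that $L/8\le Ks^2\le L/4$.

**Step 1: Superposition.** Take independent copies $\theta^1=\theta,\theta^2,\dots,\theta^K$ and independent uniform signs $\eta_1,\dots,\eta_K$. Define
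$$
S_j=\sum_i\eta_i\theta_j^i,\qquad
\Lambda_j=\sum_i(\theta_j^i)^2,\qquad
M_j=\max\{L,|S_j|,\Lambda_j\},\qquad
\Theta_j=\frac{S_j}{2M_j}.
$$
A superscript $-i$ denotes the same quantity computed without copy $i$. Both $\Theta$ and $\Theta^{-i}$ belong to $\frac12\mathscr C$.

Removing copy $i$ changes each of $S_j$ and $M_j$ by at most $|\theta_j^i|$. From the identity
$$
\Theta_j-\Theta_j^{-i}=\frac{S_j-S_j^{-i}}{2M_j}+\Theta_j^{-i}\,\frac{M_j^{-i}-M_j}{M_j}
$$
we obtain, for every $j$,
$$
|\Theta_j-\Theta_j^{-i}|\le\frac{|\theta_j^i|}{M_j},
\qquad
\sum_i(\Theta_j-\Theta_j^{-i})^2\le\frac{\Lambda_j}{M_j^2}\le\frac1L. \tag{4}
$$
Draw $T$ from $Q_\Theta$. Put $U=(\eta_1,\dots,\eta_K,\theta^2,\dots,\theta^K,T)$ and $\tilde\theta=\mathbb E[\theta\mid U]$.

**Step 2: Information.** The signs and the other copies are independent of $\theta$, and they determine $Q_{\Theta^{-1}}$. Mutual information is at most the average relative entropy to any reference law. By data processing and (3),
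$$
I(\theta;\tilde\theta)\le\mathbb E\,\mathrm{KL}(Q_\Theta\|Q_{\Theta^{-1}})
\le\frac43\,\mathbb E\sum_{j\in A}(\Theta_j-\Theta_j^{-1})^2.
$$
The vector $\Theta$ is a symmetric function of the pairs $(\eta_i,\theta^i)$. The last expectation is thus unchanged if the index $1$ is replaced by any $i$. Averaging over $i$ and using (4),
$$
I(\theta;\tilde\theta)\le\frac{4\,\mathbb E|A|}{3KL}\le\frac{32ns^2}{3L^2}\le\alpha ns^2.
$$

**Step 3: Distortion.** Let $\Delta=2L(\Theta-\Theta^{-1})-\eta_1\theta$. By (4), $|\Delta|_\infty\le3$. Moreover, $\Delta_j=0$ whenever $M_j=M_j^{-1}=L$.

On $[-1,1]$ we have $\cosh x\le1+x^2$ and $e^{x^2}\le1+2x^2$. Independence gives $\mathbb Ee^{\pm S_j}\le e^{L/4}$ and $\mathbb Ee^{\Lambda_j}\le e^{L/2}$, and the same bounds hold without the first copy. By Markov's inequality,
$$
\mathbb P(\Delta_j\ne0)\le6e^{-L/2}\le1/n.
$$
Hence $\mathbb E[n\pi^*(\Delta^2)]\le9$, and Lemma 1(b) gives $\mathbb E\|\Delta\|\le300R$.

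Now $\theta=\eta_1\{2L(\Theta-\Theta^{-1})-\Delta\}$. The quantities $\eta_1$ and $\Theta^{-1}$ are functions of $U$, and Lemma 1(a) estimates $\Theta$ from $T$ with expected error at most $5R$. So $\theta$ can be estimated from $U$ with expected uniform error at most $10LR+300R\le15LR$. By (2), $\mathbb E\|\theta-\tilde\theta\|\le30LR$. ∎

## Appendix C. Proof of Theorem 1

**Step 1: Reductions.** For each $\delta>0$, the bounded family $\mathscr F$ contains a finite $\delta$-net in $\ell_1$. Restricting to the net does not increase the adaptive risk. A linear strategy for the net extends to $\mathscr F$ with additional error at most $\delta$. We may therefore take $\mathscr F$ finite.

Let $R$ be any number above the adaptive minimax risk on sign vectors, and fix a strategy as in Section 4. If $J$ is empty, querying $D$ gives zero risk. Assume it is nonempty.

**Step 2: Choice of the sampling distribution.** For $\beta>0$ and a law $\mu$ on $\mathscr C$, define
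$$
G_\beta(\mu)=\inf\big\{I(\theta;\tilde\theta)+\beta\,\mathbb E\|\theta-\tilde\theta\|\big\},
$$
where $\theta\sim\mu$ and the infimum is over Markov kernels from $\mathscr C$ to itself. Since
$$
I(\theta;\tilde\theta)=\inf_\nu\int\mathrm{KL}(P_{\tilde\theta\mid\theta}\|\nu)\,d\mu(\theta),
$$
the function $G_\beta$ is an infimum of affine functions of $\mu$, and hence concave.

Consider the set of $z\in\mathbb R^J$ for which some $\mu$ satisfies
$$
z_j\le G_\beta(\mu)-\beta\tau-\alpha n\,\mathbb E_\mu\theta_j^2\qquad\text{for all }j\in J.
$$
This set is convex. By Proposition 1, it is disjoint from the open positive orthant. A separating hyperplane gives a probability vector $\pi^\beta$ such that
$$
G_\beta(\mu)\le\beta\tau+\alpha n\,\mathbb E_\mu\pi^\beta(\theta^2)\qquad\text{for every }\mu. \tag{5}
$$
Set
$$
m=\lceil\log_4n\rceil,\qquad
\beta_i=\frac{(m+1)\alpha n4^{-i}}{\tau},\qquad
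\pi=\frac1{m+1}\Big(\pi^*+\sum_{i=0}^{m-1}\pi^{\beta_i}\Big).
$$
The vector $\pi$ is positive, and $m+1\le2\log(en)$.

**Step 3: Repeated compression.** Let $\theta^{(0)}$ be the vector given by Lemma 2(a) for this $\pi$. We construct $\theta^{(1)},\dots,\theta^{(m)}\in\mathscr C$ such that
$$
\mathbb E[Z\mid\theta^{(i)}]=\theta^{(i)},\qquad
\mathbb E\,\pi\big((\theta^{(i)})^2\big)\le4^{-i}. \tag{6}
$$
Both statements hold for $i=0$.

Suppose they hold for some $i<m$. As $\pi^{\beta_i}\le(m+1)\pi$, inequality (5) bounds $G_{\beta_i}$ at the law of $\theta^{(i)}$ by $2\beta_i\tau$. Choose a kernel whose objective value is at most $3\beta_i\tau$. Use it to draw $U_i$ from $\theta^{(i)}$, conditionally independently of $Z$. Then
$$
\mathbb E\|\theta^{(i)}-U_i\|\le3\tau,\qquad I(Z;U_i)\le I(\theta^{(i)};U_i)\le3\beta_i\tau.
$$
Define $\theta^{(i+1)}=\mathbb E[\theta^{(i)}\mid U_i]$, which lies in $\mathscr C$. Conditional independence and (6) give $\theta^{(i+1)}=\mathbb E[Z\mid U_i]$, so the first part of (6) is preserved. For the second, Lemma 2(b) yields
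$$
\mathbb E\,\pi\big((\theta^{(i+1)})^2\big)\le\frac{12\beta_i\tau}{n}
=\frac{132(m+1)}{L^2}\,4^{-i}\le4^{-i-1}.
$$
By (2), we also have $\mathbb E\|\theta^{(i)}-\theta^{(i+1)}\|\le6\tau$.

**Step 4: Conclusion.** From (6), $\mathbb E[n\pi^*((\theta^{(m)})^2)]\le m+1$. Summing the increments and applying Lemma 1(b),
$$
\mathbb E\|\theta^{(0)}\|\le6m\tau+50R\big(1+\sqrt{m+1}\big)\le C'\log^2(en)\,R
$$
for a universal $C'$. The linear strategy of Lemma 2(a) has risk at most eight times this quantity and queries at most $|D|+n\le3n$ items. Let $R$ decrease to the adaptive minimax risk. ∎

## Appendix D. Proof of Theorem 2 and Corollary 1

**Step 1: The prior.** Fix a feasible strategy and $V\in\mathscr V$, and let $\sigma_j=\sqrt{V_{jj}}$. Items with $\sigma_j=0$ receive the label zero and are omitted below. Write $V_{ij}=\sigma_i\sigma_j\langle v_i,v_j\rangle$ with unit vectors $v_j$, and put $b_j=\sigma_jB_j$.

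For a standard Gaussian vector $g$, set
$$
\chi(x)=\sqrt{3/5}\,\sin\big(\sqrt{2/3}\,x\big),\qquad
\theta_j=\chi(\langle v_j,g\rangle),\qquad
\theta_j'=\chi'(\langle v_j,g\rangle).
$$
Then
$$
(\theta_j')^2\le\tfrac25\le1-\theta_j^2,\qquad
\kappa:=\mathbb E\theta_j'=\sqrt{2/5}\,e^{-1/3},\qquad\kappa^2>\tfrac15. \tag{7}
$$
Given $g$, draw independent signs $\varepsilon_j$ with means $\theta_j$, and set $y_j=\sigma_j\varepsilon_j$. This vector lies in $\mathscr Y$. By convexity, the vector $p$ of query probabilities averaged over this prior lies in $\mathscr P$.

**Step 2: Normal equations.** Let $H$ minimize the nonnegative quadratic function $\Phi(p,\cdot,V)$, with minimum $\Phi_*$. Put $k_j=\sigma_jH_j$ and $W=\sum_j(b_j-k_j)v_j^\top$. The first term of (1) equals $|W|_F^2$. The first-order conditions give
$$
p_jWv_j=(1-p_j)k_j,
$$
which also holds when $p_j=0$. In particular, $Wv_j=0$ when $p_j=1$. Substitution in (1) gives $\Phi_*=|W|_F^2+\sum_j\langle k_j,Wv_j\rangle$, and hence
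$$
\Phi_*=\sum_j\langle b_j,Wv_j\rangle
=|W|_F^2+\sum_{j:p_j<1}\frac{p_j}{1-p_j}|Wv_j|_2^2. \tag{8}
$$

**Step 3: A test vector.** Let
$$
\xi_j=\frac{\varepsilon_j-\theta_j}{1-\theta_j^2}=\frac{\varepsilon_j}{1+\varepsilon_j\theta_j},
\qquad
c_j=\theta_j'1_{j\in A}-r_j1_{j\notin A}.
$$
Here $r_j=\mathbb E[\theta_j'1_{j\in A}]/(1-p_j)$ if $p_j<1$, so that $\mathbb Ec_j=0$. If $p_j=1$, take $r_j=0$. Define
$$
h=W\Big(g-\sum_jc_j\xi_jv_j\Big).
$$
We establish three properties.

*First, $\mathbb E[h\mid T]=0$.* The posterior density of $g$ is proportional to $e^{-|g|_2^2/2}\prod_{j\in A}(1+\varepsilon_j\theta_j)$. Its logarithmic gradient is $-g+\sum_{j\in A}\theta_j'\xi_jv_j$, which has posterior mean zero by integration by parts. For $j\notin A$, we have $\mathbb E[\xi_j\mid g,T]=0$.

*Second, $\mathbb E\langle By,h\rangle=\kappa\Phi_*$.* Gaussian integration by parts gives $\mathbb E[\varepsilon_ig]=\kappa v_i$. Since $c_j$ does not depend on $\varepsilon_j$, conditioning on all other variables gives $\mathbb E[\varepsilon_ic_j\xi_j]=1_{i=j}\mathbb Ec_j$. For each $j$, either $\mathbb Ec_j=0$ or $Wv_j=0$. The claim follows from (8).

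*Third, $\mathbb E|h|_2^2\le\Phi_*$.* Condition on $g$ and the seed. Reveal the signs in the order of the queries, and then the remaining ones in increasing order. Just before a sign is revealed, its index $j$ and the coefficient $c_j$ are known. In this order, the vectors $c_j\xi_jWv_j$ are martingale differences. Therefore
$$
\mathbb E|h|_2^2=|W|_F^2+\sum_j|Wv_j|_2^2\,\mathbb E\frac{c_j^2}{1-\theta_j^2}.
$$
For $p_j<1$, (7) bounds the last expectation by $p_j+p_j^2/(1-p_j)=p_j/(1-p_j)$. Now use (8).

**Step 4: The lower bound.** We may assume that the output $\hat a$ has finite risk. The three properties and the Cauchy–Schwarz inequality give
$$
\kappa\Phi_*=\mathbb E\langle By-\hat a,h\rangle\le\big(\mathbb E|By-\hat a|_2^2\big)^{1/2}\Phi_*^{1/2}.
$$
The risk is thus at least $\Phi_*/5\ge\inf_{p\in\mathscr P,H}\Phi(p,H,V)/5$. Taking the supremum over $V$ proves (a).

**Step 5: The upper bounds.** The relatively open sets $\{V:\Phi(p,H,V)<\Psi+\delta/2\}$ cover the compact convex set $\mathscr V$. Extract a finite subcover, indexed by pairs $(p^i,H^i)$. Since $\Phi$ is linear in $V$, the minimax theorem gives probabilities $\lambda_i$ with
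$$
\sum_i\lambda_i\Phi(p^i,H^i,V)\le\Psi+\delta/2\qquad\text{for all }V\in\mathscr V.
$$
Draw $i$ with probability $\lambda_i$ and use the reweighted sample of Section 2. As $yy^\top\in\mathscr V$ for every $y\in\mathscr Y$, this proves (b).

For (c), increase each $p^i$ coordinatewise to a point of the base polytope. This does not increase $\Phi$. Then sample as in Lemma 3. The bias is unchanged, and the variance is at most twice the second term of (1). The last assertion of the theorem is the case of the uniform matroid of rank $\min(n,N)$. ∎

**Proof of Corollary 1.** We bound $\Psi$ for $\mathscr P=\{p\in[0,1]^N:\sum_jp_j\le n\}$ and apply Theorem 2. Note that $|B_j|_2=\sqrt{q_j}/N$.

For the upper bound, take $H=B$ and $p_j=1$ for $j\le k$. For $j>k$, take $p_j=\min\{1,(n-k)|B_j|_2/\ell_k\}$, or $p_j=0$ if $\ell_k=0$. Then (1) gives $\Psi\le\ell_k^2/(n-k)$.

For the lower bound, write $B_j=|B_j|_2u_j$ with $|u_j|_2=1$. Let $V$ be the Gram matrix of the vectors $v_j=(u_j,e_j)/\sqrt2\in\mathbb R^{d+N}$. Given $p\in\mathscr P$, let $E=\{j:p_j>1/2\}$, so that $|E|\le2\sum_{j\in E}p_j\le2n$. For $t\ge0$, define
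$$
W(x,z)=t\Big(x-\sum_{j\in E}z_ju_j\Big).
$$
Then $|W|_F^2=t^2(d+|E|)$ and $Wv_j=1_{j\notin E}\,tu_j/\sqrt2$. Completing squares in (1) shows that, for every $H$,
$$
\Phi(p,H,V)\ge2\sum_j\langle B_j,Wv_j\rangle-|W|_F^2-\sum_{j\notin E}\frac{p_j}{1-p_j}|Wv_j|_2^2
\ge\sqrt2\,t\ell_{2n}-t^2(d+2n).
$$
Maximizing over $t$ gives $\Psi\ge\ell_{2n}^2/\{2(d+2n)\}$. ∎

## Appendix E. Proof of Theorem 3

Each statistic will be a sum of $m$ terms along a path in a tree. A large term at one level reveals the earlier part of the path, which a nonlinear strategy can exploit. Throughout, $m$ is fixed and $t$ is a sufficiently large integer.

**Step 1: Construction.** Put
$$
k_l=t^{9l+1}\quad(0\le l\le m),\qquad n=k_m,\qquad M=n^5,\qquad r=9m+2.
$$
The pool consists of $m$ disjoint layers of $Mnt$ items each. A *word* is $v=(v_0,\dots,v_m)$ with $v_l\in\{-1,1\}^{k_l}$. For $l\ge1$, its *prefix of level $l$* is $u_l=(v_0,\dots,v_{l-1})$. The number of such prefixes lies between $2^t$ and $4^{k_{l-1}}$.

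Independently for each prefix $u$ of level $l$, choose $k_l$ disjoint *cells* of size $M$ uniformly at random in layer $l$, together with independent uniform signs $s_j^u$. For $w\in\{-1,1\}^{k_l}$, let $x_j^{u,w}=w_cs_j^u$ if $j$ lies in cell $c$, and let $x_j^{u,w}=0$ outside the cells. Define
$$
x^v=\sum_{l=1}^mx^{u_l,v_l},\qquad
f_v=\sum_{l=1}^m\frac{x^{u_l,v_l}}{k_lM},\qquad
\mathscr F=\{f_v\}.
$$
Then $x^v\in[-1,1]^N$ and $\langle f_v,x^v\rangle=m$.

With probability tending to one as $t\to\infty$, the following two properties hold.

(i) For distinct prefixes $u,u'$ of level $l$ and all $w,w'$, we have $|\langle x^{u,w},x^{u',w'}\rangle|\le k_lM/(nt)$.

(ii) For each set $A$ of at most $3n$ items and each level, at most a fraction $1/(2m)$ of the prefixes have a cell containing $r$ or more items of $A$.

For (i), condition on the cells. By Hoeffding's inequality, each of the at most $16^{k_l}$ inequalities fails with probability at most $2e^{-k_ln/2}$. For (ii), a given prefix has such a cell with probability at most $n(3n)^r(nt)^{-r}=3^r/t$. These events are independent over at least $2^t$ prefixes, whereas the logarithm of the number of sets $A$ is polynomial in $t$. Hoeffding's inequality and a union bound give (ii). Fix a construction with both properties.

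**Step 2: Detecting prefixes.** Fix $y\in[-1,1]^N$. For a prefix $u$ of level $l$, let $a_c$ be the average of $s_j^uy_j$ over cell $c$, and put $\mathcal E_u=k_l^{-1}\sum_ca_c^2$. Then
$$
\mathcal E_u\le\max_w\frac{\langle x^{u,w},y\rangle}{k_lM}=\frac1{k_l}\sum_c|a_c|\le\sqrt{\mathcal E_u}. \tag{9}
$$

Query two independent samples, each containing every item independently with probability $1/(Mt^2)$. Their expected total size is $2mn/t$. A sample meets a given cell with probability $p\ge1/(2t^2)$.

Let $\zeta_c^1$ and $\zeta_c^2$ be the averages of $s_j^uy_j$ over the items of cell $c$ in the two samples, with an empty average equal to zero. The statistic
$$
\hat{\mathcal E}_u=\frac1{k_lp^2}\sum_c\zeta_c^1\zeta_c^2
$$
is unbiased for $\mathcal E_u$. The products are independent across cells and bounded by one.

Put $\eta=1/(3m^2)$. Since $k_lp^4\ge tk_{l-1}/16$, Hoeffding's inequality and a union bound show that $|\hat{\mathcal E}_u-\mathcal E_u|\le\eta$ for all prefixes, with probability tending to one uniformly in $y$. Work on this event, and *list* the prefixes with $\hat{\mathcal E}_u>2\eta$.

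Suppose $z\ge1$ prefixes of level $l$ are listed. By (9), each has a vector $x^{u,w}$ whose inner product with $y$ is at least $\eta k_lM$. Applying Cauchy–Schwarz to the sum of these vectors and using (i),
$$
(z\eta k_lM)^2\le Mnt\,\{zk_lM+z^2k_lM/(nt)\}.
$$
Thus $z\le nt/(\eta^2k_l-1)\le n/t^8$.

**Step 3: The adaptive estimate.** A listed prefix of level $l$ determines the terms of $f_v$ at levels $1,\dots,l-1$, for every word $v$ extending it. Estimate the inner product of each such term with $y$ from $t$ uniform queries in its support. This takes at most $m^2n/t^7$ further queries. By Hoeffding's inequality, all these estimates are accurate to $1/m$ with probability tending to one.

For a word $v$, let $l^*$ be the highest level at which its prefix is listed, or $0$ if there is none. Use the estimates just obtained below $l^*$, and estimate all other terms by zero. Level $l^*$ contributes an error of at most $1$. Each higher level has $\mathcal E_{u_l}\le3\eta$, so by (9) it contributes at most $1/m$. The total error is at most $2$, simultaneously for all words.

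The strategy returns zero if it would need more than $n$ queries. Its error never exceeds $2m$, and all exceptional events have probability tending to zero uniformly in $y$. Hence $R_\infty^{\rm ad}(n)\le3$ for large $t$.

**Step 4: Linear strategies.** Take a linear strategy with at most $3n$ queries and finite risk $\rho$. Given its seed $\omega$, write $A$ for its sample and $\lambda_v(y)$ for its estimate of $\langle f_v,y\rangle$. Let $\varepsilon$ be an independent uniform sign vector, and put $\gamma=(3r)^{-1/2}$.

We build a random word $v$ level by level, starting from a uniform $v_0$. Given the prefix $u$ of level $l$, consider a cell $c$ containing between $1$ and $r-1$ items of $A$. The majority of the signs $s_j^u\varepsilon_j$ over these items, with random tie-breaking, has correlation at least $\gamma$ with each of them. Indeed, a sum of $k$ uniform signs has expected modulus at least $\sqrt{k/3}$. Flip this majority independently so that the correlation is exactly $\gamma$, and take the result as coordinate $c$ of $v_l$. For every other cell, use an independent uniform sign.

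Each block $v_l$ is uniform given $\omega$, the earlier blocks and the signs in the earlier layers. So $v$ is uniform and independent of $\omega$. Let $\Omega$ be the event that no cell along $v$ contains $r$ or more items of $A$. By (ii), $\mathbb P(\Omega)\ge1/2$.

On $\Omega$, the construction gives $\mathbb E[\varepsilon_j\mid\omega,v]=\gamma x_j^v$ for all $j\in A$. By linearity,
$$
\gamma(m/2-\rho)\le\gamma\,\mathbb E[1_\Omega\lambda_v(x^v)]
=\mathbb E[1_\Omega\lambda_v(\varepsilon)]
\le\rho+\mathbb E\|\varepsilon\|.
$$
There are at most $4^{k_l}$ different terms at level $l$, each of Euclidean norm $(k_lM)^{-1/2}$. The sub-Gaussian maximal inequality gives $\mathbb E\|\varepsilon\|\le3m/\sqrt M$, which tends to zero. For large $t$ we conclude that $\rho\ge\gamma m/5\ge\sqrt m/30$. ∎

## References

Anari, N., S. Oveis Gharan and C. Vinzant (2021). Log-concave polynomials, I: entropy and a deterministic approximation algorithm for counting bases of matroids. *Duke Mathematical Journal*.

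Aronow, P. M. and P. Lopatto (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

Bar-Yossef, Z., T. S. Jayram, R. Kumar and D. Sivakumar (2004). An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*.

Bednorz, W. and R. Latała (2014). On the boundedness of Bernoulli processes. *Annals of Mathematics*.

Chen, J. Y., G. Valiant and P. Valiant (2020). Worst-case analysis for randomly collected data. *NeurIPS*.

Chen, X. and E. Price (2019). Active regression via linear-sample sparsification. *COLT*.

Donoho, D. L., R. C. Liu and B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics*.

Gal, S. and C. A. Micchelli (1980). Optimal sequential and non-sequential procedures for evaluating a functional. *Applicable Analysis*.

Gill, R. D. and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.

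Heinrich, S. (2024a). Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case. *Journal of Complexity*.

Heinrich, S. (2024b). Randomized complexity of mean computation and the adaption problem. *Journal of Complexity*.

Hu, L., C. Peale and O. Reingold (2022). Metric entropy duality and the sample complexity of outcome indistinguishability. *ALT*.

Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.

Juditsky, A. and A. Nemirovski (2018). Near-optimality of linear recovery from indirect observations. *Mathematical Statistics and Learning*.

Kossen, J., S. Farquhar, Y. Gal and T. Rainforth (2021). Active testing: sample-efficient model evaluation. *ICML*.

Ma, P., Y. Chen, X. Zhang, X. Xing, J. Ma and M. W. Mahoney (2022). Asymptotic analysis of sampling estimators for randomized numerical linear algebra algorithms. *Journal of Machine Learning Research*.

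Novak, E. (1996). On the power of adaption. *Journal of Complexity*.

Novak, E. and H. Woźniakowski (2008). *Tractability of Multivariate Problems, Volume I*. European Mathematical Society.

Rietz, R. E. (1974). A proof of the Grothendieck inequality. *Israel Journal of Mathematics*.

Russo, D. and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Sabato, S. and R. Munos (2014). Active regression by stratification. *NeurIPS*.

Sawade, C., N. Landwehr, S. Bickel and T. Scheffer (2010). Active risk estimation. *ICML*.

Sudijono, T., E. Dobriban and E. Tchetgen Tchetgen (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.
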